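\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\MSE}{\mathrm{MSE}}

\title{Image Reconstruction from One-Bit Noisy Samples of the Discrete Fourier Transform with Polylogarithmic Oversampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we reconstruct an $M\times M$ image with pixels in $[0,1]$ from the signs of the real part of its noisy, dithered $N\times N$ discrete Fourier transform (DFT). Let $K=N^2/M^2\ge4$. The theorem of Goyal and Kumar for this problem guarantees a per-pixel mean squared error (MSE) of order $M^2/K$ at best, and it requires the noise distribution. We use a Gaussian dither with a random gain. For i.i.d.\ noise of known distribution and scale $\sigma$, a contraction mapping then attains MSE $O(\log^2M/K+\sigma^2/N^2)$ on every image, without access to the dither values. If these values are known, a second algorithm attains $O(\log^2M/K^2+\sigma(\sigma+M)/N^2)$ for independent zero-mean noise of unknown distribution with third absolute moments at most $\sigma^3$. We prove matching lower bounds for Gaussian noise and large $M$. Capped at one, the second rate is minimax over all non-adaptive dithers, and the first is minimax over hidden i.i.d.\ dithers that are Gaussian scale mixtures. If also $\sigma\le M$, the worst-case MSE can be made to vanish with some hidden i.i.d.\ dither exactly when $K/\log^2M\to\infty$, and with some known dither exactly when $K/\log M\to\infty$. A hidden Gaussian dither needs $K$ to grow polynomially in $M$.
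\end{abstract}

\section{Introduction}
\label{sec:intro}

How much of a signal survives when only the sign of its Fourier transform is kept is a classical question. Curtis, Oppenheim, and Lim showed that the sign of the real part determines most images up to scale~\cite{col}. A dither added before the comparator makes the scale recoverable too. Masry used this idea for samples taken in time~\cite{masry}. Kumar and Prabhakaran estimated bounded bandlimited signals from noisy signs with an MSE inversely proportional to the sampling rate~\cite{kp}.

The work closest to ours is that of Goyal and Kumar~\cite{gk}. They recover an $M\times M$ image from one or two sign bits of each entry of its $N\times N$ DFT, with known symmetric noise and a Gaussian dither. Their Theorems IV.1 and IV.2 bound the MSE per DFT coefficient by a multiple of $1/K$, where $K=N^2/M^2$. The multiplier is at least $1/(2f_{\min}^2)$, where $f_{\min}$ is the least value of the density of noise plus dither over the range of the DFT. That range has length at least $M^2$, so the multiplier is at least of order $M^4$. The guarantee per pixel is therefore of order $M^2/K$ at best (see Section~\ref{subsec:dither}). It is informative only when the number of bits \emph{per pixel} is comparable to the number of pixels. They also ask for algorithms that work when the noise distribution is unknown.

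A decoder that knows the thresholds can do better in the absence of noise. Squared errors of order $1/K^2$ are familiar from quantized frame expansions~\cite{gvt,rg} and from the one-bit scheme of Cvetkovi\'c and Daubechies for signals of bounded amplitude~\cite{cd}. Wang, Ishwar, and Saligrama handled bounded noise of unknown distribution with a uniform dither~\cite{wis}. Uniform dither is also standard in one-bit compressed sensing and regression. See Dirksen and Mendelson~\cite{dm1,dm2}, Jung et al.~\cite{jung}, Chen and Yuan~\cite{cy}, and Hill and Slawski~\cite{hs}. There the dither has to cover essentially all the measurements, and the error grows with its amplitude. This costs little for sub-Gaussian measurements. For the DFT of an image it is expensive, since the peak can be $M^2$ while the root mean square is at most $M$.

In this work, we show that the peak costs only a logarithmic factor, and we identify that factor. Our dither is Gaussian with a random dyadic gain. Algorithm~\ref{algo:1} sees only the bits, as in~\cite{gk}. Algorithm~\ref{algo:2} also sees the dither values, as it would if they came from a shared random source. In that setting it answers the question of~\cite{gk} for zero-mean noise with bounded third moments. Table~\ref{tab} lists the upper bounds. For Gaussian noise and large $M$, Theorem~\ref{thm:lower} shows that the last row is optimal among all non-adaptive dithers, and that the second row is optimal among hidden Gaussian scale mixtures. It also shows that no hidden i.i.d.\ dither works below $K\asymp\log^2M$. Schemes with feedback, such as sigma-delta modulation~\cite{dd}, are outside our model.

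\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l||l|l|l|}
\hline
Result & Dither values & Noise & Per-pixel MSE, up to constants\\
\hline
Goyal and Kumar~\cite{gk} & hidden & known, symmetric & $M^2/K$ at best\\
Theorem~\ref{thm:1}(a) & hidden & known, scale $\sigma$ & $\log^2M/K+\sigma^2/N^2$\\
Theorem~\ref{thm:1}(b) & hidden & unknown, mean $0$, $\E W^2\le\sigma^2$ & $\log^2M/K+\sigma^2/(MN)$\\
Theorem~\ref{thm:2} & known & unknown, mean $0$, $\E|W|^3\le\sigma^3$ & $\log^2M/K^2+\sigma(\sigma+M)/N^2$\\
\hline
\end{tabular}
\caption{Guarantees that hold for every image with pixels in $[0,1]$.}
\label{tab}
\end{table}

Several ingredients are borrowed. The projected fixed point iteration comes from~\cite{kp,gk}. We add weights, learned from the bits by the usual device of cross-fitting. Dividing a centered bit by the density of its threshold goes back at least to Lewbel~\cite{lewbel}. Jiang, Gao, and Cai recently optimized that density for a scalar source and studied Cauchy-tailed variants~\cite{jgc}. Iterating on sign residuals is the idea behind binary iterative hard thresholding~\cite{biht,cy}. Spreading queries over many scales is used in non-adaptive one-bit mean estimation by Miao~\cite{miao} and by Lau and Scarlett~\cite{ls}. Our lower bounds quantify the fact, underlying the uniqueness conditions of~\cite{col}, that a positive factor in the frequency domain changes no signs.

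\textbf{Paper outline:} Section~\ref{sec:model} sets up the model and the dither. Section~\ref{sec:algo} presents the two algorithms. Section~\ref{sec:proofs} proves the upper and lower bounds, using lemmas from the Appendix. Section~\ref{sec:conclusion} concludes.

\textbf{Notation:} The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $\asymp$ for equality up to such constants. Logarithms are natural unless a base is shown. A finitely supported array $g$ on $\mathbb Z^2$ has transform $\tilde g(\omega)=\sum_xg[x]e^{-\ii\omega\cdot x}$ and Frobenius norm $\|g\|_F$. For $N\times N$ arrays indexed by frequency we use $\langle y,z\rangle=N^{-2}\sum_ky_kz_k$ and $\|z\|^2=\langle z,z\rangle$. Products of such arrays are entrywise, and $\delta_k$ is the array with a single one at $k$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\bar\Phi=1-\Phi$.

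\section{Signal and sampling model}
\label{sec:model}

Let $M\ge2$ and $N\ge2M$, and put
\[
K=N^2/M^2,\qquad L=\lceil\log_2M\rceil,\qquad \Omega=\{0,\dots,M-1\}^2 .
\]
An image is an element of $\mathcal G=[0,1]^\Omega$. The range $[0,255]$ of~\cite{gk} differs only by a change of units. For $k\in\{0,\dots,N-1\}^2$, let $\omega_k=2\pi k/N$ and $(Rg)_k=\operatorname{Re}\tilde g(\omega_k)$. With $u=Rg$, the recordings are
\begin{equation}
Y_k=\ind(u_k+W_k+d_k>0).\label{eq:samp}
\end{equation}
Here $W$ is the noise and $d$ is the dither. They are independent of each other, and their laws do not depend on $g$. In particular, the dither is non-adaptive. In the two-bit model the imaginary part is recorded in the same way, with its own noise and dither. Our algorithms use only~\eqref{eq:samp}, while our lower bounds allow both bits. The dither is \emph{known} if the decoder is given its values, and \emph{hidden} otherwise. The error of an estimate $\hat g$ is
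\[
\MSE(g)=M^{-2}\,\E\|\hat g-g\|_F^2 .
\]

For the upper bounds, the $N^2$ variables $W_k$ are independent, as in the variance calculations of~\cite{gk}. They satisfy one of the following assumptions, with a known $\sigma\ge0$.

\begin{assumption}\label{a:known}
The $W_k$ have a common known distribution, and $\Pp(|W_k|\le\sigma)\ge1/2$.
\end{assumption}
\begin{assumption}\label{a:two}
The distributions of the $W_k$ are unknown, $\E W_k=0$, and $\E W_k^2\le\sigma^2$.
\end{assumption}
\begin{assumption}\label{a:three}
The distributions of the $W_k$ are unknown, $\E W_k=0$, and $\E|W_k|^3\le\sigma^3$.
\end{assumption}

Let $s=M+\sigma$ under Assumptions~\ref{a:known} and~\ref{a:three}, and $s=M+\sigma\sqrt{N/M}$ under Assumption~\ref{a:two}. Our dither values are independent copies of
\begin{equation}
d=2^Qs\,G,\qquad \Pp(Q=j)=2^{-j-2}+\frac{\ind(1\le j\le L)}{2L}\quad(j=0,1,\dots),\label{eq:dither}
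\end{equation}
where $G$ is standard normal and independent of $Q$. We write $f$ for the density of $d$.

\section{Proposed Signal Reconstruction Algorithms}
\label{sec:algo}

Let $\Pi$ be the orthogonal projection onto the subspace $R(\R^\Omega)$. Let $\mathcal P$ be the nearest point map onto the convex set $\mathcal C=R(\mathcal G)$. Then $\mathcal P$ is non-expansive and $\mathcal P=\mathcal P\circ\Pi$. The columns of $R$ are orthogonal by Lemma~\ref{lem:geom}, so $\mathcal P$ costs two FFTs. One takes the real part of the inverse DFT on $\Omega$, doubles it away from the origin, clips to $[0,1]$, and applies $R$. Every $\theta\in\mathcal C$ satisfies
\begin{equation}
\max_k|\theta_k|\le M^2,\qquad \|\theta\|\le M,\qquad\|\theta-u\|\le M.\label{eq:range}
\end{equation}

\subsection{Using the recordings alone}

Under Assumption~\ref{a:known}, let $F(t)=\Pp(t+W_k+d_k>0)$. Under Assumption~\ref{a:two}, let $F(t)=\Pp(t+d_k>0)$. Put $w(t)=160(s+L|t|)$ and $p_k=\E Y_k$. In both cases Lemma~\ref{lem:dither} gives
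\begin{equation}
\frac1{w(t)}\le F'(t)\le\frac1s\quad(|t|\le M^2),\qquad |p_k-F(u_k)|\le K^{-1/2}.\label{eq:F}
\end{equation}
Let $F^{-1}$ be the inverse of $F$ on $[-M^2,M^2]$, extended to $[0,1]$ by the values $\pm M^2$.

Since $F$ is flatter where $|u_k|$ is large, we would like to give the bit $Y_k$ the weight $w(u_k)$. We first estimate this weight. Suppose that $N\ge320LM$; otherwise the algorithm returns zero. Let $\ell_j=160L\,2^j$, and let $j_1$ be the largest $j\ge0$ with $\ell_j\le N/(2M)$. For $0\le j\le j_1$, the window $B_{j,k}$ consists of the indices $k'$ within cyclic distance $\ell_j$ of $k$ in each coordinate whose row number $k_1'$ has parity opposite to that of $k_1$. Let $\bar Y_{j,k}$ be the mean of $Y$ over this window. Define weights $a_k$ and levels $m_k\ge0$ by
\begin{equation}
\hat t_{j,k}=F^{-1}(\bar Y_{j,k}),\qquad a_k=w(m_k)=e^2\max_{0\le j\le j_1}w(\hat t_{j,k}).\label{eq:weights}
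\end{equation}
Now define $\mathcal T:\mathcal C\to\mathcal C$ by
\begin{align}
H_k(t)&=a_kF(t)+\operatorname{sgn}(t)(|t|-m_k)_+,\qquad \gamma=\big(1+\max_ka_k/s\big)^{-1},\nonumber\\
\mathcal T(\theta)&=\mathcal P\big(\theta+\gamma(aY-H(\theta))\big),\qquad H(\theta)_k=H_k(\theta_k).\label{eq:T}
\end{align}
The second term of $H_k$ keeps the slope at least one where the weight has been underestimated.

\begin{algorithm}[h]
\DontPrintSemicolon
\KwIn{$Y$, $F$, $s$}
\KwOut{$\hat g$}
Compute $a$ and $m$ from~\eqref{eq:weights}, and set $\theta=0$\;
Apply $\theta\leftarrow\mathcal T(\theta)$ a total of $\lceil\gamma^{-1}\log N\rceil$ times\;
Return the image $\hat g$ with $R\hat g=\theta$\;
\caption{Reconstruction with a hidden dither}
\label{algo:1}
\end{algorithm}

Since $a_k\le e^2w(M^2)$ and $s\ge M$, the number of iterations is $O(LM\log N)$.

\subsection{Using the recordings and the dither values}

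Let $j_2=\lfloor\log_2(N/M)\rfloor$. For $1\le j\le j_2$, let $S_j$ be the set of indices $k$ with $k_1\equiv2^{j-1}\pmod{2^j}$. These sets are disjoint. Let $\pi_j(k)$ be the index in $S_j$ obtained by moving $k_1$ to the nearest such row, with ties broken downwards. The move has length at most $2^j$, so each index has at most $2^{j+2}$ preimages. The algorithm uses the sparsest set first and reads each bit at most once.

\begin{algorithm}[h]
\DontPrintSemicolon
\KwIn{$Y$, $d$, $f$}
\KwOut{$\hat g$}
Set $\theta=0$\;
\For{$j=j_2,j_2-1,\dots,1$}{
$Z_l=\big(Y_l-\ind(\theta_l+d_l>0)\big)/f(d_l)$ for $l\in S_j$\;
$z_k=Z_{\pi_j(k)}$ for all $k$\;
$\theta\leftarrow\mathcal P(\theta+z)$\;}
Return the image $\hat g$ with $R\hat g=\theta$\;
\caption{Reconstruction with a known dither and unknown noise distribution}
\label{algo:2}
\end{algorithm}

\section{Theoretical Results on the Error in Reconstruction}
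\label{sec:proofs}

\subsection{Error bound for Algorithm~\ref{algo:1}}

The lemmas for this subsection and the next are in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:1}
With the dither~\eqref{eq:dither}, Algorithm~\ref{algo:1} satisfies, for every $g\in\mathcal G$,
\begin{align*}
\text{(a)}\quad&\MSE(g)\le C\Big(\frac{L^2}K+\frac{\sigma^2}{N^2}\Big)&&\text{under Assumption~\ref{a:known}},\\
\text{(b)}\quad&\MSE(g)\le C\Big(\frac{L^2}K+\frac{\sigma^2}{MN}\Big)&&\text{under Assumption~\ref{a:two}}.
\end{align*}
\end{theorem}

\begin{proof}
If $N<320LM$, both bounds follow from $\MSE\le1$. Assume that $N\ge320LM$.

On $[-M^2,M^2]$, the slope of $H_k$ lies in $[1,1/\gamma]$. Indeed, $a_kF'(t)\ge w(m_k)/w(t)\ge1$ when $|t|\le m_k$, and the second term of $H_k$ has slope one elsewhere. The upper bound follows from $F'\le1/s$. Hence $\mathcal T$ is a contraction of $\mathcal C$ with factor $1-\gamma$. Let $\hat u$ be its fixed point. The last iterate is within $M/N$ of $\hat u$.

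Since $\hat u$ is the projection of $\hat u+\gamma(aY-H(\hat u))$ onto $\mathcal C$ and $u\in\mathcal C$, we have $\langle H(\hat u)-aY,\hat u-u\rangle\le0$. Therefore
\[
\|\hat u-u\|^2\le\langle H(\hat u)-H(u),\hat u-u\rangle\le\langle aY-H(u),\hat u-u\rangle .
\]
Write
\[
aY-H(u)=a(Y-p)+a(p-F(u))-\operatorname{sgn}(u)(|u|-m)_+ .
\]
As $\hat u-u$ lies in the range of $\Pi$, \eqref{eq:F} gives
\begin{equation}
\|\hat u-u\|\le\|\Pi(a(Y-p))\|+K^{-1/2}\|a\|+\|(|u|-m)_+\|.\label{eq:three}
\end{equation}

Split $a(Y-p)$ into its even rows and its odd rows. Given the bits in the odd rows, the weights in the even rows are constants, and the variables $Y_k-p_k$ there are independent and centered with variance at most $1/4$. The same holds with the parities exchanged. By Lemma~\ref{lem:geom}(ii),
\[
\E\|\Pi(a(Y-p))\|^2\le2\sum_k\frac{\E a_k^2}4\,\|\Pi\delta_k\|^2\le\frac{\E\|a\|^2}K .
\]
Lemma~\ref{lem:pilot} states that $\E\|a\|^2\le C(s^2+L^2M^2)$ and $\E\|(|u|-m)_+\|^2\le CL^2M^2/K$. Thus~\eqref{eq:three} yields $\E\|\hat u-u\|^2\le C(s^2+L^2M^2)/K$. The same bound holds for the last iterate, because $(M/N)^2=1/K$. By Lemma~\ref{lem:geom}(i),
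\[
\MSE(g)\le C(s^2+L^2M^2)/N^2 .
\]
The two values of $s$ give (a) and (b).
\end{proof}

\subsection{Error bound for Algorithm~\ref{algo:2}}

\begin{theorem}\label{thm:2}
With the dither~\eqref{eq:dither} and under Assumption~\ref{a:three}, Algorithm~\ref{algo:2} satisfies, for every $g\in\mathcal G$,
\[
\MSE(g)\le C\Big(\frac{L^2}{K^2}+\frac{\sigma(\sigma+M)}{N^2}\Big).
\]
\end{theorem}

\begin{proof}
Consider stage $j$ and condition on the current $\theta$, which is independent of the noise and dither on $S_j$. Put $\xi=u-\theta$. The variables $Z_l$, $l\in S_j$, are independent. The numerator of $Z_l$ is nonzero exactly when $-d_l$ lies between $\theta_l$ and $u_l+W_l$, up to endpoints. Integrating first over $d_l$ and using that $f$ is even, we get
\[
\E Z_l=\E(u_l+W_l-\theta_l)=\xi_l,\qquad \E Z_l^2=\E\Big|\int_{\theta_l}^{u_l+W_l}\frac{dt}{f(t)}\Big| .
\]
Split the integral at $u_l$. Apply the first bound in~\eqref{eq:f} to the piece between $\theta_l$ and $u_l$, and the second bound to the other piece. This gives
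\[
\E Z_l^2\le C|\xi_l|\big(s+L|u_l|+L|\theta_l|\big)+\frac Cs\big(\sigma(s^2+u_l^2)+\sigma^3\big).
\]
By the Cauchy--Schwarz inequality, \eqref{eq:range}, and $s=M+\sigma$,
\[
N^{-2}\sum_{l\in S_j}\E Z_l^2\le C\big((\sigma+LM)\|\xi\|+\sigma s\big).
\]

The array $z-\E z$ is the sum over $l\in S_j$ of $Z_l-\xi_l$ times the indicator of $\pi_j^{-1}(l)$. By Lemma~\ref{lem:geom}(ii), the projection of this indicator has squared norm at most $2\cdot4^{j+2}/(KN^2)$. Also $\E z=\xi\circ\pi_j$, so Lemma~\ref{lem:geom}(iii) and~\eqref{eq:range} give $\|\E z-\xi\|^2\le C4^jM\|\xi\|/K$. Hence
\[
\E\|\mathcal P(\theta+z)-u\|^2\le\E\|\Pi(z-\xi)\|^2\le\frac{C4^j}K\big((\sigma+LM)\|\xi\|+\sigma s\big).
\]

Now remove the conditioning. Let $E_j^2$ be the value of $\E\|\theta-u\|^2$ after stage $j$, let $E_{j_2+1}=\|u\|$, and put $B=\max\{(\sigma+LM)/K,\sqrt{\sigma s/K}\}$. For an absolute constant $C_1\ge1$,
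\[
E_j^2\le C_14^j(BE_{j+1}+B^2).
\]
We claim that $E_j\le5C_14^jBK^{2^{j-j_2-1}}$. This holds for $j=j_2+1$, since $M\le BK$. If it holds for $j+1$, then
\[
E_j^2\le C_14^j\big(20C_14^jK^{2^{j-j_2}}+1\big)B^2\le25C_1^216^jB^2K^{2^{j-j_2}},
\]
which is the claim for $j$. Finally, $2^{j_2}\ge\sqrt K/2$ and $K^{2/\sqrt K}<5$, so $E_1\le CB$. Since $\sigma^2/K^2\le\sigma s/K$, we have $B^2\le C(L^2M^2/K^2+\sigma s/K)$. Lemma~\ref{lem:geom}(i) finishes the proof.
\end{proof}

\subsection{Lower bounds for all algorithms}

A \emph{Gaussian scale mixture} is the law of $\Sigma G$, where $G$ is standard normal and $\Sigma\ge0$ is independent of $G$. The class contains the dither of~\cite{gk} and the dither~\eqref{eq:dither}. It is closed under adding independent centered Gaussian noise.

\begin{theorem}\label{thm:lower}
There is an absolute constant $M_0$ such that the following holds for $M\ge M_0$ and $N\ge2M$. Take any decoder in the one-bit or two-bit model, with full knowledge of the laws of the noise and the dither. Let $D=\sup_{g\in\mathcal G}\MSE(g)$.
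\begin{enumerate}
\item[(a)] For any noise and any non-adaptive dither, even a known one, $D\ge c\min\{1,L^2/K^2\}$. The dither may be deterministic, correlated, or frequency dependent.
\item[(b)] If the dither is hidden and the sums of noise and dither are i.i.d., then $D\ge c\min\{1,L^4/K^2\}$.
\item[(c)] If the common law in (b) is a Gaussian scale mixture, then $D\ge c\min\{1,L^2/K\}$.
\item[(d)] If that law is a centered Gaussian, of any variance, then $D\ge c\min\{1,M^{1/4}/K\}$.
\item[(e)] If the noise is i.i.d.\ $\mathcal N(0,\sigma^2)$, then $D\ge c\min\{1,\sigma(\sigma+M)/N^2\}$ for any dither as in (a).
\end{enumerate}
\end{theorem}

For (a)--(d) we use images whose DFT has size about $Mr$ on a patch that covers a fraction of about $r^{-2}$ of the frequencies. The unknown part of the image is a real factor close to one on this patch. It is seen mainly by thresholds of size about $Mr$. There are of order $L$ choices of $r$, and a dither must neglect one of them. The lemmas are in Appendix~\ref{app:lower}.

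\begin{proof}
\emph{A family of images.} Call $r$ \emph{admissible} if it is a power of two with $r_0\le r\le\sqrt M$. Here $r_0\ge8$ is an absolute constant fixed in Lemma~\ref{lem:entropy}. For $M\ge M_0$ there are at least $cL$ admissible values. Fix one, put $q=\lfloor M/(8r)\rfloor$, and note that $q\ge M/(16r)\ge2$. Fix $\epsilon\in(0,1]$. Let $\Xi=(b,\zeta,\rho)$ have the following independent components:
\begin{itemize}
\item $b$ is an array on $\{0,\dots,q-1\}^2$ with i.i.d.\ entries uniform on $[1/2,1]$;
\item $\zeta$ is uniform among the points of $\frac{2\pi}r\{0,\dots,r-1\}^2$ with $\pi/4\le\zeta_1\le3\pi/4$, of which there are at least $r^2/4$;
\item $\rho$ is uniform on $[1/4,1/2]$.
\end{itemize}
Let $\eta$ be the array equal to $\frac14(6q+1)^{-2}$ on $\{-3q,\dots,3q\}^2$. Let $\kappa[x]=(2+\cos\zeta\cdot x)/3$ on $\{0,\dots,r-1\}^2$, and let $\Delta$ be the transform of the indicator of this last square. All arrays vanish outside the stated sets. Define
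\[
v(\omega)=\frac{|\tilde\kappa(\omega)|}{r^2},\qquad V(\omega)=\frac{|\Delta(\omega-\zeta)|^2+|\Delta(\omega+\zeta)|^2}{2r^4},\qquad\lambda=Vv^2 .
\]
These functions take values in $[0,1]$. Let $\mathcal E$ be the space of real arrays $h$ on $\{-q,\dots,q\}^2$ with $h[-y]=h[y]$, with the Frobenius inner product. Its dimension is $n=2q^2+2q+1$, so $nr^2\ge M^2/128$. Given $\Xi$, draw $h$ uniformly from
\[
\mathcal B=\Big\{h\in\mathcal E:\ \sup_\omega|\tilde h(\omega)|\le\tfrac14,\ \max_y|(b*h)[y]|\le\tfrac1{1200}\Big\}.
\]
With $x_0=(3qr,3qr)$, define $g_h$ by
\begin{equation}
\tilde g_h(\omega)=\rho\,e^{-\ii\omega\cdot x_0}\,\tilde\kappa(\omega)\,\tilde b(r\omega)\big[1+\tilde\eta(r\omega)+\epsilon\lambda(\omega)\tilde h(r\omega)\big].\label{eq:family}
\end{equation}
Lemma~\ref{lem:valid} shows that $g_h\in\mathcal G$. Let $I$ be the mutual information between $h$ and the data of the decoder, conditional on $\Xi$. Lemma~\ref{lem:entropy} shows that
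\begin{equation}
D\ge c\,\epsilon^2e^{-2I/n}.\label{eq:rd}
\end{equation}
It remains to choose $r$ and $\epsilon$ so that $I\le Cn$.

Index the at most $2N^2$ recordings by $i$. Write $Y_i=\ind(u_i(g)>\tau_i)$. Here $u_i(g)$ is the real or imaginary part of $\tilde g$ at a grid frequency $\omega^i$, and $-\tau_i$ is the sum of noise and dither. The bracket in~\eqref{eq:family} is real and $|\tilde\eta|\le1/4$. So if $u_i(g_0)\ne0$, then $u_i(g_h)$ lies in the interval
\[
J_i=\{y\,u_i(g_0):|y-1|\le\epsilon\lambda(\omega^i)/3\},
\]
which depends only on $\Xi$. If $u_i(g_0)=0$, then $u_i(g_h)=0$ for all $h$, and we put $J_i=\emptyset$. Let $\chi(t)=\min\{|t|,1/|t|\}$, with $\chi(0)=0$. By Lemma~\ref{lem:spread}, for every $\tau\in\R$,
\begin{equation}
\Pp(\tau\in J_i)\le\frac{C\epsilon}{r^2}\cdot
\begin{cases}\chi(\tau/(Mr))&\text{if $i$ is regular,}\\1&\text{otherwise,}\end{cases}\label{eq:spread}
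\end{equation}
where the irregular indices form a nonrandom set of size at most $CN^2M^{-1/4}$. We also use the bounds
\begin{equation}
\frac{N^2}{r^2}\le CKn,\qquad M^{-1/4}\le\frac C{L^2},\qquad\sum_{r\text{ admissible}}\sqrt{\chi(\tau/(Mr))}\le C.\label{eq:misc}
\end{equation}
The last sum is dominated by two geometric series.

\emph{Part (a).} Reveal both the noise and the dither to the decoder. They are independent of $(\Xi,h)$. Unless $\tau_i\in J_i$, the bit $Y_i$ is determined by $\Xi$ and $\tau_i$. Hence $I\le\sum_i\Pp(\tau_i\in J_i)$. Since $\chi\le\sqrt\chi$, \eqref{eq:misc} provides an admissible $r$ with $\sum_i\E\chi(\tau_i/(Mr))\le CN^2/L$. For this $r$, \eqref{eq:spread} gives $I\le Cn\epsilon K/L$. Take $\epsilon=\min\{1,L/K\}$ in~\eqref{eq:rd}.

\emph{Parts (b)--(d).} Let $F(t)=\Pp(\tau_i<t)$. Let $\nu$ be the measure of total mass $\pi/2$ with $\nu((-\infty,t))=\arcsin\sqrt{F(t)}$. Given $(\Xi,h)$ the bits are independent, so $I\le\sum_iI(h;Y_i\mid\Xi)$.

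Fix $\Xi$ and an index with $J_i\ne\emptyset$. Let $p_-\le p_+$ be the values of $F$ at the ends of $J_i$, and let $\bar p$ be their average. If $p_-=p_+$, the bit carries no information. Otherwise, its information is at most the largest $\chi^2$-divergence of a Bernoulli$(p)$ law, $p\in[p_-,p_+]$, from the Bernoulli$(\bar p)$ law. This is
\[
\frac{(p_+-p_-)^2}{4\bar p(1-\bar p)}\le\Big(\int_{p_-}^{p_+}\frac{dp}{2\sqrt{p(1-p)}}\Big)^2\le\nu(J_i)^2,
\]
where the first inequality uses convexity of the integrand. Thus $I\le\sum_i\E\,\nu(J_i)^2$.

Let $U_\tau=\{y\tau:1/4\le y\le2\}$. For $\tau\in J_i$ we have
\[
\nu(J_i)\le C\epsilon^{\beta-1}\nu(U_\tau).
\]
This holds with $\beta=1$ in general, because $J_i\subset U_\tau$. It holds with $\beta=2$ for Gaussian scale mixtures, by Lemma~\ref{lem:mixture}. Consequently
\[
\E\,\nu(J_i)^2=\E\int\ind(\tau\in J_i)\,\nu(J_i)\,d\nu(\tau)\le C\epsilon^{\beta-1}\int\Pp(\tau\in J_i)\,\nu(U_\tau)\,d\nu(\tau).
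\]
Put $\mu_r=\int\sqrt{\chi(\tau/(Mr))}\,d\nu(\tau)$. We have $\chi(t)\le2\sqrt{\chi(t)\chi(t')}$ whenever $t'\in U_t$. So by~\eqref{eq:spread}, the last display is at most $C\epsilon^\beta r^{-2}\mu_r^2$ for regular $i$, and at most $C\epsilon^\beta r^{-2}$ otherwise. Summing over $i$,
\begin{equation}
I\le Cn\,\epsilon^\beta K\big(\mu_r^2+M^{-1/4}\big).\label{eq:hidden}
\end{equation}
By~\eqref{eq:misc}, $\sum_r\mu_r\le C$, so some admissible $r$ has $\mu_r\le C/L$. Taking $\epsilon^\beta=\min\{1,L^2/K\}$ proves (b) and (c).

In case (d), let $\Sigma$ be the standard deviation. If $\Sigma=0$, then $\mu_r=0$. Otherwise $\nu$ is the dilation by $\Sigma$ of the measure with density $\varphi/(2\sqrt{\Phi\bar\Phi})$, which integrates both $|t|^{1/2}$ and $|t|^{-1/2}$. Hence $\mu_r^2\le C\chi(\Sigma/(Mr))$. The largest and smallest admissible $r$ have ratio at least $c\sqrt M$, so one of them gives $\mu_r^2\le CM^{-1/4}$. Take $\beta=2$ and $\epsilon^2=\min\{1,M^{1/4}/K\}$ in~\eqref{eq:hidden}.

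\emph{Part (e).} Assume $\sigma>0$ and condition on the dither. Draw the pixels independently from the density $2\sin^2(\pi t)$ on $[0,1]$. It vanishes at both ends and has Fisher information $4\pi^2$. Let $\mathcal I(g)$ be the Fisher information matrix of the bits. The van Trees inequality~\cite{gl} states that
\[
M^{-2}\,\E\|\hat g-g\|_F^2\ge\big(M^{-2}\,\E\operatorname{tr}\mathcal I(g)+4\pi^2\big)^{-1}.
\]
Write $u_i(g)=\sum_xc_i[x]g[x]$, so that $\|c_i\|_F\le M$. Then
\[
\operatorname{tr}\mathcal I(g)=\sum_i\frac{\|c_i\|_F^2}{\sigma^2}\,\Psi\Big(\frac{u_i(g)+d_i}\sigma\Big),\qquad\Psi=\frac{\varphi^2}{\Phi\bar\Phi}.
\]
The function $\Psi$ is bounded and integrable. The prior is log-concave, so if $c_i\neq0$, the density of $u_i(g)$ is at most $C/\|c_i\|_F$ by fact (F2) of Appendix~\ref{app:lower}. Each summand therefore has mean at most
\[
C\min\{M^2/\sigma^2,\ M/\sigma\}\le\frac{CM^2}{\sigma(\sigma+M)}.
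\]
There are at most $2N^2$ summands, and (e) follows.
\end{proof}

\subsection{The choice of dither}
\label{subsec:dither}

\begin{corollary}\label{cor}
Let the noise be i.i.d.\ $\mathcal N(0,\sigma^2)$, and let $M\ge M_0$ and $N\ge2M$. The following hold in both the one-bit and the two-bit model.
\begin{enumerate}
\item[(i)] Over all known non-adaptive dithers and all decoders,
\[
\inf\sup_{g}\MSE(g)\asymp\min\Big\{1,\ \frac{\log^2M}{K^2}+\frac{\sigma(\sigma+M)}{N^2}\Big\}.
\]
\item[(ii)] Over all hidden i.i.d.\ dithers that are Gaussian scale mixtures, and all decoders,
\[
\inf\sup_{g}\MSE(g)\asymp\min\Big\{1,\ \frac{\log^2M}{K}+\frac{\sigma^2}{N^2}\Big\}.
\]
\item[(iii)] Let $M\to\infty$ with $\sigma\le M$. Some known dither and decoder give $\sup_g\MSE(g)\to0$ if and only if $K/\log M\to\infty$. Some hidden i.i.d.\ dither, of unrestricted law, and decoder do so if and only if $K/\log^2M\to\infty$.
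\end{enumerate}
\end{corollary}

\begin{proof}
The noise satisfies Assumption~\ref{a:known}, and Assumption~\ref{a:three} with $2\sigma$ in place of $\sigma$. The upper bounds follow from Theorems~\ref{thm:1}(a) and~\ref{thm:2}, since both algorithms have $\MSE\le1$. For the lower bounds, use parts (a) and (e) of Theorem~\ref{thm:lower} in (i), parts (c) and (e) in (ii), and parts (a) and (b) in (iii).
\end{proof}

We can now make the comparison with~\cite{gk} precise. The bound there on the MSE per DFT coefficient is $\gamma^2/(2K(1-\alpha)^2)$. Here $\gamma$ is a step size, $f_0$ is the density of noise plus dither, and $\alpha=\sup|1-\gamma f_0|$ over the range of the DFT. The coefficient at frequency zero takes every value in $[0,M^2]$, and a probability density has infimum at most $M^{-2}$ on that interval. Hence $\gamma/(1-\alpha)\ge M^2$ for every dither and every step size with $\alpha<1$. By Parseval's identity, the MSE per coefficient is $M^2$ times the MSE per pixel, up to a factor of two. This gives the entry $M^2/K$ in Table~\ref{tab}. For $\sigma\le M\log M$, Theorem~\ref{thm:1}(a) improves on it by a factor of order $M^2/\log^2M$. Theorem~\ref{thm:lower}(d) shows that the change of dither is needed. With Gaussian noise and a hidden Gaussian dither, every decoder has worst-case MSE at least $c$ as long as $K\le M^{1/4}$.

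\section{Conclusions}
\label{sec:conclusion}

A Gaussian dither with a random gain reduces the oversampling that guarantees a given per-pixel accuracy from order $M^2$ to order $\log^2M$, for known noise of scale at most $M$. If the dither values are known, order $\log M$ suffices, and zero-mean noise with third absolute moments at most $M^3$ can have an unknown distribution. Both orders are necessary in their respective models.

Two questions remain. For hidden i.i.d.\ dithers of unrestricted law we have found the critical oversampling, but beyond it our bounds $L^4/K^2$ and $L^2/K$ differ. We also do not know the best noise term when the dither is hidden and the noise distribution is unknown. Our constants are not optimized, and we report no simulations.

\appendices
\section{Proof of lemmas for Algorithms~\ref{algo:1} and~\ref{algo:2}}
\label{app:upper}

\begin{lemma}\label{lem:geom}
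Let $g\in\R^\Omega$ and $u=Rg$.
\begin{enumerate}
\item[(i)] The columns of $R$ are orthogonal, and $\frac12\|g\|_F^2\le\|u\|^2\le\|g\|_F^2$.
\item[(ii)] For every $k$, $\|\Pi\delta_k\|^2\le2/(KN^2)$.
\item[(iii)] Let $\ell\le N/M$ and $o_k=\max_{|l_1|,|l_2|\le\ell}|u_{k+l}-u_k|$, with indices modulo $N$. Then $\|o\|\le C\ell K^{-1/2}\|u\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
The columns are $R_x=(\cos\omega_k\cdot x)_k$ for $x\in\Omega$. Since $N\ge2M$,
\[
\langle R_x,R_y\rangle=\tfrac12\ind(x=y)+\tfrac12\ind(x=y=0).
\]
This gives (i). It also gives $\|\Pi\delta_k\|^2=\sum_x\langle\delta_k,R_x\rangle^2/\|R_x\|^2\le2M^2/N^4$, which is (ii).

For (iii), put $t=2\pi\ell/N$. Taylor expansion over multi-indices $\alpha$ gives $o_k\le\sum_{\alpha\ne0}t^{|\alpha|}|\partial^\alpha\tilde g(\omega_k)|/\alpha!$. By Parseval's identity, the root mean square of $\partial^\alpha\tilde g$ over the grid is at most $M^{|\alpha|}\|g\|_F$. So $\|o\|\le(e^{2Mt}-1)\|g\|_F$. Since $2Mt=4\pi\ell/\sqrt K\le4\pi$, the claim follows from (i).
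\end{proof}

\begin{lemma}\label{lem:dither}
The density of~\eqref{eq:dither} satisfies $f\le1/s$, $|f'|\le1/s^2$, and
\begin{equation}
f(t+y)\ge\frac1{80(s+L|t|)}\quad(|t|\le M^2,\ |y|\le s),\qquad f(t)\ge\frac s{320(s+|t|)^2}\quad(t\in\R).\label{eq:f}
\end{equation}
Moreover, \eqref{eq:F} holds under Assumption~\ref{a:known} and under Assumption~\ref{a:two}.
\end{lemma}

\begin{proof}
The upper bounds hold for every normal density with standard deviation at least $s$, and hence for $f$. Let $j\ge0$ be least with $|t|\le2^js$. Since $\varphi(2)>1/20$,
\[
f(t+y)\ge\frac{\Pp(Q=j)}{20\cdot2^js}\qquad(|y|\le s).
\]
If $j=0$, this is $1/(80s)$. If $j\ge1$, then $2^js<2|t|$. If also $|t|\le M^2\le2^Ls$, then $j\le L$ and $\Pp(Q=j)\ge1/(2L)$. This proves the first bound in~\eqref{eq:f}. The second follows from $\Pp(Q=j)\ge2^{-j-2}$ and $2^js\le2(s+|t|)$.

Under Assumption~\ref{a:known}, $p_k=F(u_k)$ and $F'(t)=\E f(t+W_k)$. As $\Pp(|W_k|\le s)\ge1/2$, we obtain~\eqref{eq:F}. Under Assumption~\ref{a:two}, $F'=f$ and $p_k=\E F(u_k+W_k)$. Taylor's formula and $\E W_k=0$ give $|p_k-F(u_k)|\le\sigma^2/(2s^2)\le M/N$.
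\end{proof}

\begin{lemma}\label{lem:pilot}
If $N\ge320LM$, the weights and levels in~\eqref{eq:weights} satisfy
\[
\E\|a\|^2\le C(s^2+L^2M^2),\qquad\E\|(|u|-m)_+\|^2\le CL^2M^2/K .
\]
\end{lemma}

\begin{proof}
Let $o_j=(o_{j,k})_k$ be the array of Lemma~\ref{lem:geom}(iii) for $\ell=\ell_j$. Then $\|o_j\|^2\le C4^jL^2M^2/K$ and $\|o_{j_1}\|\le CM$. Let $t_{j,k}$ be $F^{-1}$ applied to the mean of $F(u_{k'})$ over $B_{j,k}$. It lies between the least and the greatest value of $u$ in the window, so $|t_{j,k}-u_k|\le o_{j,k}$.

Put $X_{j,k}=\ell_0|\bar Y_{j,k}-\E\bar Y_{j,k}|$. Among $2\ell_j+1\le N$ cyclically consecutive rows, at least $\ell_j$ have each parity. So $|B_{j,k}|\ge2\ell_j^2$, and Hoeffding's inequality gives
\begin{equation}
\Pp(X_{j,k}>x)\le2\exp(-4^{j+1}x^2).\label{eq:hoeff}
\end{equation}
By~\eqref{eq:F}, $|(\log w)'|=\ell_0/w\le\ell_0F'$ almost everywhere on $[-M^2,M^2]$. Using~\eqref{eq:F} again, and $\ell_0K^{-1/2}\le1$,
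\begin{equation}
|\log w(\hat t_{j,k})-\log w(t_{j,k})|\le\ell_0|F(\hat t_{j,k})-F(t_{j,k})|\le\ell_0|\bar Y_{j,k}-F(t_{j,k})|\le X_{j,k}+1.\label{eq:logw}
\end{equation}
It follows that $a_k\le\exp(3+\max_jX_{j,k})\,w(|u_k|+o_{j_1,k})$. A union bound in~\eqref{eq:hoeff} shows that $\Pp(\max_jX_{j,k}>x)\le Ce^{-4x^2}$ for $x\ge1$. Hence $\E a_k^2\le Cw(|u_k|+o_{j_1,k})^2$. Averaging over $k$ proves the first claim.

If $X_{j,k}\le1$, then~\eqref{eq:logw} gives $w(m_k)\ge w(t_{j,k})$, and so $m_k\ge|t_{j,k}|\ge|u_k|-o_{j,k}$. Apply this to the first such $j$, if there is one. We obtain
\[
(|u_k|-m_k)_+^2\le o_{0,k}^2+\sum_{j=1}^{j_1}o_{j,k}^2\ind(X_{j-1,k}>1)+u_k^2\ind(X_{j_1,k}>1).
\]
By~\eqref{eq:hoeff},
\[
\E\|(|u|-m)_+\|^2\le\frac{CL^2M^2}K\sum_{j\ge0}4^je^{-4^j}+2M^2e^{-4^{j_1+1}}.
\]
The series converges. The choice of $j_1$ gives $4^{j_1}\ge cK/L^2$, so the last term is also at most $CL^2M^2/K$.
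\end{proof}

\section{Proof of lemmas for the lower bounds}
\label{app:lower}

We use the notation of the proof of Theorem~\ref{thm:lower} and two known facts.
\begin{itemize}
\item[(F1)] For a centered Gaussian vector $(X_l)$ and numbers $c_l>0$, $\Pp(|X_l|\le c_l\text{ for all }l)\ge\prod_l\Pp(|X_l|\le c_l)$. This is due to \v{S}id\'ak~\cite{sidak}. Its use in volume estimates follows Gluskin~\cite{gluskin}.
\item[(F2)] A nontrivial linear combination of independent real variables with log-concave densities has a log-concave density. Such a density is at most the reciprocal of its standard deviation~\cite[Sec.~5]{lv}.
\end{itemize}

\begin{lemma}\label{lem:valid}
For every $h\in\mathcal B$, the array $g_h$ belongs to $\mathcal G$.
\end{lemma}

\begin{proof}
For an array $z$, let $z^\sharp$ be the array with transform $\tilde\kappa(\omega)\tilde z(r\omega)$. It equals $z[y]\kappa[x]$ at $ry+x$, for $x\in\{0,\dots,r-1\}^2$. We call this set of pixels block $y$.

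The function $v^2$ is the transform of $r^{-4}$ times the autocorrelation of $\kappa$. The function $V$ is the transform of $r^{-4}\cos(\zeta\cdot x)$ times the autocorrelation of the indicator of a block. So $\lambda$ is the transform of a real array $\Lambda$, supported in $[-2r,2r]^2$, with $\sum_x|\Lambda[x]|\le1$. Before the shift by $x_0$,
\[
g_h/\rho=b^\sharp+(b*\eta)^\sharp+\epsilon\,\Lambda*(b*h)^\sharp .
\]
The first two terms are nonnegative, with sum at most $5/4$. They are supported in the blocks $y\in[-3q,4q-1]^2$. The third term has modulus at most $1/1200$ and is supported in the blocks $y\in[-q-2,2q+1]^2$. For these $y$, the support of $b$ lies in $y+[-3q,3q]^2$. Hence $(b*\eta)[y]\ge q^2/(8(7q)^2)=1/392$. As $\kappa\ge1/3$, the second term is at least $1/1176$ on these blocks. So $0\le g_h\le1$. After the shift, the support lies in $[0,7qr-1]^2$, and $7qr\le M$.
\end{proof}

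\begin{lemma}\label{lem:entropy}
If $r_0$ is a large enough absolute constant, then every estimate satisfies $M^{-2}\E\|\hat g-g_h\|_F^2\ge c\epsilon^2e^{-2I/n}$.
\end{lemma}

\begin{proof}
We first bound the volume of $\mathcal B$. By Bernstein's inequality, each partial derivative of $\tilde h$ is at most $q\sup|\tilde h|$ in modulus. So $\sup|\tilde h|\le1/4$ as soon as $|\tilde h|\le1/8$ on the uniform $13q\times13q$ grid. Thus $\mathcal B$ contains an intersection of at most $178q^2$ sets of the form $\{|\psi(h)|\le c\}$, where each $\psi$ is a linear functional of norm at most $3q$. Apply (F1) to a centered Gaussian vector in $\mathcal E$ with covariance $q^{-2}$ times the identity. It falls in $\mathcal B$ with probability at least $c^n$, and its density is at most $q^n$. Hence
\begin{equation}
\operatorname{vol}(\mathcal B)\ge(c/q)^n.\label{eq:vol}
\end{equation}

Next, write $g_h=g_0+\epsilon Ah$, where the linear map $A$ depends on $\Xi$. On the square $\zeta+[-\pi/r,\pi/r]^2$ we have $|\Delta(\omega-\zeta)|\ge(2r/\pi)^2$. On the same square, $\omega_1$ and $\omega_1+\zeta_1$ are at distance at least $\pi/8$ from $2\pi\mathbb Z$, so $|\Delta(\omega)|+|\Delta(\omega+\zeta)|\le Cr$. Since
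\[
\tilde\kappa(\omega)=\tfrac23\Delta(\omega)+\tfrac16\Delta(\omega-\zeta)+\tfrac16\Delta(\omega+\zeta),
\]
both $v$ and $\lambda$ are at least $c$ on the square once $r\ge r_0$. As $\omega$ runs over the square, $\vartheta=r\omega$ covers the torus once. With $d\vartheta$ the uniform probability measure on the torus, Parseval's identity gives
\[
\|Ah\|_F^2\ge cr^2\int|\tilde b|^2|\tilde h|^2\,d\vartheta .
\]
Let $h_1,\dots,h_n$ be an orthonormal eigenbasis of $A^\top A$. Each $|\tilde h_l|^2$ is a probability density, so Jensen's inequality gives
\[
\log\det A^\top A=\sum_l\log\|Ah_l\|_F^2\ge n\log(cr^2)+\int\log|\tilde b|^2\sum_l|\tilde h_l|^2\,d\vartheta .
\]
The function $\sum_l|\tilde h_l|^2$ is the same for all orthonormal bases of $\mathcal E$. It is therefore nonrandom, and its integral is $n$. For each $\vartheta$, the real or the imaginary part of $\tilde b(\vartheta)$ has variance at least $q^2/96$. By (F2), $\Pp(|\tilde b(\vartheta)|\le tq)\le20t$ for all $t>0$, so $\E\log|\tilde b(\vartheta)|\ge\log(cq)$. Therefore
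\begin{equation}
\tfrac12\E\log\det A^\top A\ge n\log(crq).\label{eq:det}
\end{equation}

Given $\Xi$, the image $g_h$ is uniform on a convex body in an affine space of dimension $n$. By~\eqref{eq:vol} and~\eqref{eq:det}, its conditional differential entropy in that space is at least $n\log(c\epsilon r)$. Conditioning also on the data lowers this entropy by $I$. Projecting $\hat g$ onto the affine space does not increase its error. Since the Gaussian law maximizes entropy for a given second moment,
\[
n\log(c\epsilon r)-I\le\frac n2\log\Big(\frac{2\pi e}n\,\E\|\hat g-g_h\|_F^2\Big).
\]
The lemma follows from $nr^2\ge M^2/128$.
\end{proof}

\begin{lemma}\label{lem:spread}
Call $i$ regular if $\omega=\omega^i$ satisfies $|\sin(r\omega_1)|\ge q^{-1/2}$ and $|\sin(r\omega_2)|\ge q^{-1/2}$. Then~\eqref{eq:spread} holds, and at most $CN^2M^{-1/4}$ indices are irregular.
\end{lemma}

\begin{proof}
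Over the grid, each coordinate of $r\omega$ modulo $\pi$ is uniformly distributed on $N/\gcd(N,2r)\ge q$ equally spaced points. So the fraction of irregular indices is at most $Cq^{-1/2}\le CM^{-1/4}$.

Since $0\notin J_i$, assume that $\tau\ne0$. By~\eqref{eq:family}, $u_i(g_0)=\rho T$, where
\[
T=(1+\tilde\eta(r\omega))\,r^2v(\omega)\,S,\qquad S=\sum_yb[y]\cos(r\omega\cdot y+\psi),
\]
and the phase $\psi$ depends only on $i$ and $\zeta$. Fix $b$ and $\zeta$. The event $\tau\in J_i$ forces $\tau/T\in[1/6,2/3]$, and it confines $\rho$ to an interval of length at most $\epsilon\lambda(\omega)/2$. Hence
\begin{equation}
\Pp(\tau\in J_i\mid\zeta)\le2\epsilon\,V(\omega)\,v(\omega)^2\,\Pp\big(|\tau|\le|T|\le6|\tau|\ \big|\ \zeta\big).\label{eq:cond}
\end{equation}
By Parseval's identity, the sum of $V(\omega)$ over all $\zeta\in\frac{2\pi}r\{0,\dots,r-1\}^2$ is one. So $\E V(\omega)\le4/r^2$, which gives the second case of~\eqref{eq:spread}.

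For regular $i$, summing geometric series gives $|\sum_ye^{\ii r\omega\cdot y}|\le4q$ and $|\sum_ye^{2\ii r\omega\cdot y}|\le q$. Given $\zeta$, the mean of $S$ is therefore at most $3q$ in modulus, and its variance lies between $(q^2-q)/96$ and $q^2/48$. Thus $\E(|S|\mid\zeta)\le Cq$, and by (F2) the conditional density of $S$ is at most $C/q$. Recall that $qr^2\asymp Mr$. For $v(\omega)>0$ we obtain
\[
\Pp\big(|T|\le6|\tau|\ \big|\ \zeta\big)\le\frac{C|\tau|}{v(\omega)Mr},\qquad\Pp\big(|T|\ge|\tau|\ \big|\ \zeta\big)\le\frac{CMr}{|\tau|}.
\]
So the right side of~\eqref{eq:cond} is at most $C\epsilon V(\omega)\chi(\tau/(Mr))$. Averaging over $\zeta$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:mixture}
If the thresholds have the law of a Gaussian scale mixture $\Sigma G$, then $\nu(J_i)\le C\epsilon\,\nu(U_\tau)$ for every $\tau\in J_i$.
\end{lemma}

\begin{proof}
By symmetry, take $\tau>0$. If $\Sigma=0$ almost surely, then $\nu(J_i)=0$. Otherwise $\bar F=1-F$ is positive on $(0,\infty)$, and $F'$ is continuous and decreasing there. Fix $t>0$ and put $P=\bar F(t/2)-\bar F(t)$. Monotonicity gives $tF'(t)\le2P$.

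For all $x>0$ we have $x^2\varphi(x)^2/\bar\Phi(x)\le C(\bar\Phi(x/2)-\bar\Phi(x))$, because the ratio of the two sides is continuous and tends to zero at both ends. Let $X=t/\Sigma$, with all terms below read as zero when $\Sigma=0$. By the Cauchy--Schwarz inequality,
\[
(tF'(t))^2=\big(\E X\varphi(X)\big)^2\le\E\bar\Phi(X)\cdot\E\frac{X^2\varphi(X)^2}{\bar\Phi(X)}\le C\bar F(t)P .
\]
The density of $\nu$ satisfies $\nu'\le F'/\sqrt{2\bar F}$ on $(0,\infty)$. The two bounds on $tF'(t)$ thus give
\[
(t\nu'(t))^2\le C\min\Big\{\frac{P^2}{\bar F(t)},P\Big\}\le\frac{CP^2}{P+\bar F(t)}\le C\,\nu([t/2,t])^2 .
\]
The last step uses $\nu'\ge F'/(2\sqrt{\bar F(t/2)})$ on $[t/2,t]$. Finally, $J_i$ lies in $[\tau/2,2\tau]$ and has length at most $\epsilon\tau$. So $\nu(J_i)\le\epsilon\tau\sup_{J_i}\nu'\le C\epsilon\,\nu(U_\tau)$.
\end{proof}

\end{document}
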